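# Lie-Algebraic State-Space Models Provably Learn Every Finite Group: Benign Landscapes, Polynomial-Time Training, and Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models with token-selected rotations can represent the word problem of every finite group. Whether gradient training finds these representations has remained open, since existing guarantees for such models are local or rely on teacher forcing. We prove that it does, for one $\mathrm{SO}(d)$ head with a learned orthonormal readout, trained end to end with discounted dense prefix supervision. First, for an $n$-dimensional target and $d\ge 3n+1$, every second-order critical point of the chordal loss is a global minimum. From almost every initialization, gradient descent therefore converges to a model that tracks the group exactly at all lengths. Second, we make this quantitative, with bounds that are polynomial in a natural condition number for each fixed discount. Third, polynomially many training sequences of logarithmic length suffice, also for cross-entropy at high temperature. Perturbed gradient descent reaches a region of linear convergence in polynomial time, after which the error-free length grows exponentially with the number of steps. In contrast, terminal-only supervision needs time exponential in the sequence length, and undiscounted supervision has spurious local minima at arbitrarily large widths.

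**Keywords:** State-space models; Non-commutative recurrence; Group word problems; Benign landscapes; Riemannian gradient descent; Length generalization

## 1. Introduction

Selective state-space models (SSMs) such as Mamba [2] update a hidden state by an input-dependent linear map, which permits training by parallel scan. Group word problems are the standard test of what such a state can track. For non-solvable groups such as $A_5$ and $S_5$ they are $\mathrm{NC}^1$-complete [4], and diagonal transitions cannot solve them at finite precision [3, 5]. Lie-algebraic SSMs (Lie-SSMs) [1] remove this obstruction with the recurrence
$$x_{wa}=R_a x_w,\qquad R_a\in\mathrm{SO}(d). \tag{1}$$

The existence of good parameters does not imply that training finds them. The loss involves arbitrarily long products of non-commuting matrices, and the readout must be learned together with the transitions. Expressive architectures often fail to learn groups that they can represent [5, 9].

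Jia [1] found experimentally that Lie-SSMs learn $S_5$ from random initialization when every prefix is supervised, and stay at chance when only the last one is. Theorem 4 of [1] gives two partial explanations. One is a nonzero gradient at the identity, derived from characters of the abelianization, which is trivial for a perfect group such as $A_5$. The other is a local Polyak–Łojasiewicz (PL) inequality for a teacher-forced loss, in which the true hidden states are supplied to the model. Neither shows that end-to-end training converges.

We prove global convergence with no teacher forcing, curriculum, regularizer, or group structure in the readout. Our contributions are:

1. **No Spurious Second-Order Critical Points (Theorem 1).** At width $d\ge3n+1$, every second-order critical point of the discounted dense loss is optimal among models of all widths. This holds for every finite automaton and every discount. For group actions, gradient descent almost surely converges to an exact representation.
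2. **Polynomial Strict-Saddle Bound (Theorem 2).** Approximate second-order critical points are approximately optimal, with constants independent of the width.
3. **Polynomial-Time Learning and Length Generalization (Theorem 3).** The landscape remains benign on a polynomial-size sample of short sequences. Zero error on all words up to length $\Lambda$ costs a number of steps that grows only as $\log\Lambda$.
4. **Failure of Terminal-Only and Undiscounted Supervision (Theorem 4).** The first causes an exponentially long plateau from almost every initialization. The second can create spurious local minima.

To our knowledge, this is the first global convergence guarantee for gradient training of a recurrent model on a non-solvable word problem.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states Theorems 1–4, which are proved in Appendices A–D. Section 5 specializes them to standard tasks, and Sections 6–7 discuss scope and conclude.

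## 2. Related Work

### 2.1 Expressivity of Non-Commutative Recurrences

Negative eigenvalues [6], Householder products [7], and rotations [1] enlarge the class of groups that linear recurrences can track. Jia [1] and Shikder et al. [8] characterize the groups tracked by compact single-layer models. In these works the evidence for successful end-to-end training is experimental.

### 2.2 Training Dynamics on Group Tasks

The closest guarantee is that of Huang et al. [10], who prove that a transformer learns non-solvable state tracking by chain of thought. There the intermediate states appear in the input. Their direct length generalization is polynomial in the vocabulary size for simply transitive actions, and a constant factor for $S_n$ acting on points. In our setting the state is never fed back, and all actions are treated alike.

He et al. [11] analyze two-layer networks that multiply two group elements, in a small-logit regime. Marchetti et al. [12] study two-layer networks on longer products and give a recurrent construction. Giapitzakis et al. [13] prove statistical-query hardness for learning semiautomata.

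### 2.3 Benign Landscapes in System Identification and Control

Hardt, Ma and Recht [14] prove convergence of gradient descent for a class of time-invariant linear systems. Our forward and backward matrices $U,V$ play the roles of the covariance and value matrices in the policy-gradient analysis of Fazel et al. [15]. For linear filtering, Umenberger et al. [16] show that a stationary point is optimal when the correlation between the true and learned states has full rank, and they enforce this with a regularizer. The same kind of correlation matrix is central here. We show that second-order criticality alone forces it to have full rank.

We borrow three further ideas. Testing the Hessian along an unused dimension comes from the Burer–Monteiro method [17, 18]. The Neumann-series argument in Appendix B is in the spirit of Demko, Moss and Smith [19]. The passage from population to empirical landscapes follows Mei, Bai and Montanari [20].

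## 3. Lie-Algebraic State-Space Architecture and Dense Prefix Supervision

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$.

### 3.1 Tracking Targets

A *word* $w=o\,a_1\cdots a_t$ consists of an opening token $o\in O$ and $|w|=t\ge0$ update tokens from $\Sigma$. Both alphabets are finite, and $\mathcal I=O\sqcup\Sigma$. A single opening token corresponds to a fixed start state.

A *target* of dimension $n$ assigns labels
$$y_w=P_{a_t}\cdots P_{a_1}\xi_o\in\mathbb R^n .$$
We assume that the labels are unit vectors and span $\mathbb R^n$. The target is *orthogonal* if every $P_a$ is an orthogonal matrix. Two label codes provide the main examples.

- **One-hot code.** A deterministic automaton with $n$ reachable states is a target, with state $q$ labeled $c_q=e_q$. It is orthogonal if every token permutes the states.
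- **Simplex code.** For a permutation automaton with $n+1$ reachable states, center and normalize the one-hot labels. The resulting vectors $c_q$ form a regular simplex in $\mathbf 1^\perp\cong\mathbb R^n$, and the target is orthogonal.

The word problem of a finite group $G$ is the permutation automaton of $G$ acting on itself. Neither code contains information about the group law.

### 3.2 Single-Layer Lie-$\mathrm{SO}(d)$ Model

The parameters are
$$\theta=\big((R_i)_{i\in\mathcal I},R_{\rm out}\big)\in\mathrm{SO}(d)^{|\mathcal I|+1}.$$
The state starts at $x_o=R_oe_1$ and evolves by (1). The readout $W\in\mathbb R^{d\times n}$ consists of the first $n$ columns of $R_{\rm out}$, so $W^\top W=I$. For an automaton, the predicted state is $\arg\max_q\langle Wc_q,x_w\rangle$. We omit positive scalar decay gates, which cancel under the state normalization of [1].

### 3.3 Discounted Dense Prefix Losses

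Tokens are drawn independently from fully supported distributions $(\mu_o)_{o\in O}$ and $(\mu_a)_{a\in\Sigma}$. For a discount $\beta\in(0,1)$, define
$$p(w)=(1-\beta)\beta^{t}\mu_o\mu_{a_1}\cdots\mu_{a_t},\qquad \ell_w=\tfrac12|x_w-Wy_w|^2,\qquad L(\theta)=\sum_w p(w)\,\ell_w . \tag{2}$$
This combines the discounted prefix weights of [1] with a chordal loss on the free-running state. We call $\theta$ *exact* if $L(\theta)=0$, that is, if $x_w=Wy_w$ for every word.

Given $N$ independent words $w^1,\dots,w^N$ of length $T$, the empirical loss is
$$F(\theta)=\frac1N\sum_{j=1}^N\sum_{t=0}^T(1-\beta)\beta^t\,\ell_{w^j_{\le t}}(\theta). \tag{3}$$
For the simplex code we also consider cross-entropy at temperature $\tau$,
$$\mathrm{CE}(v,q)=\log\sum_{q'}e^{\langle c_{q'},v\rangle/\tau}-\langle c_q,v\rangle/\tau .$$
In that case, when $y_w=c_q$, we replace $\ell_w$ in (3) by
$$\ell^\tau_w=\tau\big[\mathrm{CE}(W^\top x_w,q)-\mathrm{CE}(c_q,q)\big].$$
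The shift and scaling do not change the critical points.

The *condition number* of the task is
$$\kappa=\frac{2}{\gamma\,\mu_{\min}},\qquad \gamma=\lambda_{\min}\Big(\sum_wp(w)y_wy_w^\top\Big),\qquad \mu_{\min}=\min_{i\in\mathcal I}\mu_i .$$
For both codes, $\gamma$ is at least the $p$-probability of the rarest state. Since $\gamma\le1/n$, we always have $\kappa\ge n|\mathcal I|\ge2$.

### 3.4 Gradient Descent on the Group

Tangent vectors are tuples $B$ of skew-symmetric matrices with the Frobenius norm. The geodesics are $s\mapsto e^{sB}\theta$, taken componentwise. Gradient descent is
$$\theta\leftarrow e^{-\eta\,\operatorname{grad}L(\theta)}\,\theta ,$$
the re-centered exponential update of [21] considered in [1].

A point is *$\varepsilon$-critical* if its gradient has norm at most $\varepsilon$ and
$$\frac{d^2}{ds^2}L(e^{sB}\theta)\Big|_{s=0}\ge-\varepsilon|B|^2\quad\text{for all }B.$$
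It is *second-order critical* if it is $0$-critical. Every local minimum is second-order critical.

## 4. Theoretical Foundations: Landscapes, Convergence, and Supervision

### 4.1 Theorem 1: Benign Landscape and Almost-Sure Exact Learning

**Theorem 1** (Proof in Appendix A). *Fix any target of dimension $n$, any $\beta\in(0,1)$, and any $d\ge3n+1$.*

**(a) Global optimality.** *The loss at a second-order critical point of $L$ is at most the loss of every model of every width.*

**(b) Exact representation.** *If the target is orthogonal, every second-order critical point is exact and satisfies $x_o=W\xi_o$ and $R_aW=WP_a$ for all $o,a$.*

**(c) Global convergence.** *For every sufficiently small step size $\eta>0$, gradient descent converges to a global minimum from Haar-almost every initialization.*

Part (c) includes the initialization of each parameter as the exponential of an independent Gaussian skew-symmetric matrix, at any nonzero scale.

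### 4.2 Theorem 2: Polynomial Strict-Saddle Bound

**Theorem 2** (Proof in Appendix B). *For each $\beta\in(0,1)$ there is a constant $C$ with the following property. For every orthogonal target, every $d\ge3n+1$, and every $\varepsilon\ge0$, each $\varepsilon$-critical point of $L$ satisfies*
$$L(\theta)\le\kappa^{C}\sqrt\varepsilon .$$

### 4.3 Theorem 3: Finite Samples, Polynomial Time, and Length Generalization

**Theorem 3** (Proof in Appendix C). *For each $\beta\in(0,1)$ there is a constant $C$ with the following property. Take an orthogonal target, $d\ge3n+1$, $\delta\in(0,\frac12)$, and*
$$T\ge C\log\kappa,\qquad N\ge(\kappa d)^C\log(1/\delta).$$
*Let $F$ be the empirical chordal loss or, for the simplex code, the empirical cross-entropy with $\tau\ge\kappa^C$. With probability at least $1-\delta$ over the sample:*

**(a) Empirical landscape.** *Every second-order critical point of $F$ is exact, and hence correct at all lengths. Gradient descent on $F$ with a sufficiently small step converges to such a point from almost every initialization.*

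**(b) Polynomial-time training.** *From any initialization, run perturbed Riemannian gradient descent [24] for $\kappa^C\log^4(d/\delta)$ steps. Then run $s$ steps of gradient descent from the iterate of least loss, with parameters as in Appendix C. With probability at least $1-\delta$ over the perturbations, the resulting model satisfies*
$$|x_w-Wy_w|\le(|w|+1)\,e^{-s/\kappa^C}\qquad\text{for every word }w .$$

**(c) Exponential horizon.** *For a permutation automaton, this model predicts the correct state on every word with $|w|+1<e^{s/\kappa^C}/\sqrt2$.*

### 4.4 Theorem 4: Terminal Plateaus and Undiscounted Spurious Minima

Let $L_t$ be the expectation of $\ell_w$ over words of length exactly $t$. The value $L_t=1$ means that $x_w$ and $Wy_w$ have zero mean inner product.

**Theorem 4** (Proof in Appendix D).

**(a) Terminal-only supervision.** *Take an orthogonal target with $|\Sigma|\ge2$, and let $d\ge3n+1$. For almost every initialization there is $c>0$ such that, for all large $t$, gradient descent on $L_t$ with step sizes at most $1$ has $L_t\ge1-e^{-ct}$ throughout its first $e^{ct}$ steps.*

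**(b) Uniform prefix weights.** *For the parity target $y_w=(-1)^{|w|}$ on one update token, every $T\ge2$, and every even $d$, the loss $\frac1{T+1}\sum_{t=0}^TL_t$ has a local minimum that is not global.*

## 5. Instantiation on Standard State-Tracking Tasks

Table 1 specializes the theorems to uniform token distributions and the simplex code. Each bound on $\kappa$ comes from a lower bound on the probability of the rarest state. In the first three rows these lower bounds are $\beta/|G|$, $1/m$, and $(1-\beta)(\beta/k)^{r}$. The last row is the case $r=1$ of the third.

**Table 1.** Sufficient widths and condition numbers.

| Task | Width $d$ | Upper bound on $\kappa$ |
|---|---|---|
| Word problem of $G$, all elements as tokens | $3\lvert G\rvert-2$ | $2\lvert G\rvert^2/\beta$ |
| Permutation automaton with $m$ states and $k$ tokens, random start named by the opening token | $3m-2$ | $2m\max(m,k)$ |
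| The same with a fixed start, all states within $r$ steps | $3m-2$ | $2k(k/\beta)^r/(1-\beta)$ |
| Following one of $m$ objects under all transpositions | $3m-2$ | $m^4/(2\beta(1-\beta))$ |

For fixed $\beta$, training is thus polynomial in the size of the transition table in rows 1, 2 and 4. The same holds in row 3 when $k$ is bounded and $r=O(\log m)$. In row 4 the cost is polynomial in $m$, although the group has order $m!$. The theorems also cover infinite groups. For example, width $10$ suffices to learn the motion of a unit vector in $\mathbb R^3$ under a finite set of rotations.

## 6. Discussion, Scope, and Limitations

1. **Why the landscape is benign.** Consider the correlation $U=\sum_wp(w)x_wy_w^\top$ between states and labels. If $U$ is rank deficient, part of the readout can rotate at no cost, while the transitions can create correlation in a missing direction. The two motions are coupled through a resolvent that is positive because the prefix weights are geometric. This produces negative curvature. If $U$ has full rank, any better model supplies directions whose curvatures sum to a negative number.

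2. **Relation to the commutator saddle.** The high-order cancellations in [1] concern differences between particular pairs of words. By Theorem 1, they produce no non-strict saddle of the full discounted loss at width $3n+1$. Note also that $L$ equals the final-answer loss at a geometrically distributed length. Theorem 4(a) concerns a single long length, so it is consistent with the successful final-answer training on mixed lengths in [8].

3. **Scope and limitations.** The theorems concern one dense head with an orthonormal readout, in exact arithmetic, with the whole target state labeled. Such data would also reveal the transition table to a purpose-built algorithm; our claims are about gradient training of the recurrence. We do not treat many small heads, unconstrained readouts, or low-temperature cross-entropy. The polynomial time bound uses random perturbations, and its exponent depends on $\beta$ and is not optimized. For automata that merge states, Theorem 1 gives the best orthogonal model, which is not exact. We report no experiments.

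## 7. Conclusion

Under discounted dense supervision, a Lie-SSM whose width is about three times the label dimension has no spurious second-order critical points. Gradient descent therefore learns every finite group action, solvable or not, from almost every initialization. Short training sequences suffice for correctness at all lengths, and perturbed gradient descent attains any prescribed horizon in time polynomial in the condition number and logarithmic in the horizon.

## Appendix A. Proof of Theorem 1 (Benign Landscape and Almost-Sure Exact Learning)

For $v\in\Sigma^*$, let $P_v$ be the corresponding product of target matrices and $\mu_v$ the product of token probabilities. Each $P_v$ maps labels to labels, and some labels form a basis, so the $P_v$ are uniformly bounded. On $\mathbb R^{d\times n}$ we may therefore define
$$\mathcal MX=\sum_a\mu_aR_aXP_a^\top,\qquad \mathcal S=\sum_{t\ge0}\beta^t\mathcal M^t=(I-\beta\mathcal M)^{-1}.$$
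Let $V$ be the image of $W$ under the adjoint of $\mathcal S$, and put
$$U=\sum_wp(w)x_wy_w^\top,\qquad X_o=(1-\beta)\mu_ox_o\xi_o^\top,\qquad X_a=\beta\mu_aR_aUP_a^\top .$$
Splitting words by their last token gives $U=\mathcal S\sum_oX_o$. With $J=1-L$, we have
$$U=\sum_{i\in\mathcal I}X_i,\qquad V=W+\beta\sum_a\mu_aR_a^\top VP_a,\qquad J=\langle W,U\rangle=\sum_o\langle V,X_o\rangle. \tag{A.1}$$
In particular, $L$ is real-analytic.

**Derivatives.** Along $e^{sB}\theta$, set $Z=\sum_iB_iX_i$. Differentiating $U=\sum_oX_o+\beta\mathcal MU$ at $s=0$ gives
$$U'=\mathcal SZ,\qquad U''=\mathcal S\Big(\sum_iB_i^2X_i+2\beta\sum_a\mu_aB_aR_aU'P_a^\top\Big).$$
Hence $L'=-\langle B_{\rm out}W,U\rangle-\langle V,Z\rangle$ and
$$\begin{aligned}L''={}&\langle B_{\rm out}W,B_{\rm out}U\rangle+\sum_i\langle B_iV,B_iX_i\rangle-2\langle B_{\rm out}W,\mathcal SZ\rangle\\&+2\beta\sum_a\mu_a\langle B_aV,R_a(\mathcal SZ)P_a^\top\rangle .\end{aligned}\tag{A.2}$$
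The components of the gradient are $-A/2$ and $A_i/2$, where
$$A=UW^\top-WU^\top,\qquad A_i=X_iV^\top-VX_i^\top .$$

**Test directions.** Let $f$ be a unit vector with $V^\top f=W^\top f=0$. For $\lambda=(\lambda_i)\in(\mathbb R^d)^{\mathcal I}$ and $\omega\in\mathbb R^n$, take
$$B_i=f\lambda_i^\top-\lambda_if^\top,\qquad B_{\rm out}=f(W\omega)^\top-W\omega f^\top .$$
Then $|B|^2\le2(|\lambda|^2+|\omega|^2)$ and
$$B_{\rm out}W=f\omega^\top,\qquad B_iV=f(V^\top\lambda_i)^\top,\qquad B_iX_i=f(X_i^\top\lambda_i)^\top-\lambda_i(X_i^\top f)^\top. \tag{A.3}$$
Define the $n\times n$ matrix $S_f$ by $\omega^\top S_fu=\langle f\omega^\top,\mathcal S(fu^\top)\rangle$. With $u=\sum_iX_i^\top\lambda_i$, define
$$\begin{aligned}Q_f(\lambda,\omega)={}&\omega^\top W^\top U\omega+\sum_i\langle V^\top\lambda_i,X_i^\top\lambda_i\rangle-2\omega^\top S_fu\\&+2\beta\sum_a\mu_a\big\langle f(V^\top\lambda_a)^\top,R_a\mathcal S(fu^\top)P_a^\top\big\rangle .\end{aligned}\tag{A.4}$$
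By (A.2) and (A.3),
$$L''=Q_f(\lambda,\omega)\quad\text{if } X_i^\top f=0\text{ for every }i\text{ with }\lambda_i\ne0. \tag{A.5}$$

**Lemma A.1 (Positivity of the resolvent).** *There is a positive definite matrix $\Theta$ such that $(\Theta u)^\top S_fu>0$ for all $u\neq0$. For an orthogonal target, moreover,*
$$\|I-(1-\beta^2)S_f\|\le\beta,\qquad u^\top S_fu\ge\tfrac12|u|^2 .$$

*Proof.* Let $\Theta=\sum_{v\in\Sigma^*}\beta^{|v|}\mu_vP_v^\top P_v$, so that $\Theta=I+\beta\sum_a\mu_aP_a^\top\Theta P_a$. In the inner product $\langle X,Y\rangle_\Theta=\langle X\Theta,Y\rangle$, convexity gives
$$|\beta\mathcal MY|_\Theta^2\le\beta^2\sum_a\mu_a\operatorname{tr}(YP_a^\top\Theta P_aY^\top)\le\beta|Y|_\Theta^2 .$$
Taking $Y=\mathcal S(fu^\top)\ne0$, we obtain
$$(\Theta u)^\top S_fu=\langle Y-\beta\mathcal MY,Y\rangle_\Theta\ge(1-\sqrt\beta)|Y|_\Theta^2>0 .$$

For an orthogonal target, $\|\mathcal M\|\le1$, so for every $Y$,
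$$|Y-\beta\mathcal MY|^2-|\mathcal MY-\beta Y|^2=(1-\beta^2)(|Y|^2-|\mathcal MY|^2)\ge0 .$$
Thus $(1-\beta^2)\mathcal S-I=\beta(\mathcal M-\beta I)\mathcal S$ has norm at most $\beta$. The bound passes to the compression $S_f$, and it implies $u^\top S_fu\ge|u|^2/(1+\beta)$. ∎

**Lemma A.2 (Comparison identity).** *Suppose $U$ has rank $n$. Consider any model of width $d^*$, with orthogonal transitions $R_a^*$, unit initial states $x_o^*$, and orthonormal readout $W^*$. Let $U^*,X_i^*,J^*$ be its associated quantities, and set*
$$\Phi=U^*(U^\top U)^{-1}U^\top,\qquad \Psi_a=R_a^*\Phi R_a^\top,\qquad\Psi_o=x_o^*x_o^\top,$$
$$\Lambda_i=\Psi_i-\Phi,\qquad\Omega=W^*-\Phi W .$$
*Let $\lambda^{(j)}_i=\Lambda_i^\top e_j$ and $\omega^{(j)}=\Omega^\top e_j$. Then*
$$\sum_{j=1}^{d^*}\big[Q_f(\lambda^{(j)},0)+Q_f(0,\omega^{(j)})\big]=2(J-J^*)+\mathcal E,$$
*where*
$$\mathcal E=\sum_i\operatorname{tr}(\Psi_iA_i\Phi^\top)+\langle\Phi AW,\Omega+W^*\rangle+\langle W^*,\Omega W^\top AW\rangle .$$

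*Proof.* We have $\Phi U=U^*$ and $\Psi_iX_i=X_i^*$, so $\sum_i\Lambda_iX_i=0$. Every $\lambda^{(j)}$ therefore has $u=0$, and
$$\sum_jQ_f(\lambda^{(j)},0)=\sum_i\langle\Lambda_iV,\Lambda_iX_i\rangle=\sum_i\langle\Psi_iV,\Psi_iX_i\rangle-\sum_i\langle\Psi_iV,\Phi X_i\rangle .$$
By (A.1), the opening tokens contribute $\sum_o\langle V,X_o\rangle=J$ to the first sum on the right. The update tokens contribute
$$\beta\sum_a\mu_a\langle\Phi R_a^\top V,U^*P_a^\top\rangle=\langle\Phi(V-W),U^*\rangle .$$
Since $VX_i^\top=X_iV^\top-A_i$, the second sum equals $\langle U^*,\Phi V\rangle-\sum_i\operatorname{tr}(\Psi_iA_i\Phi^\top)$. Hence
$$\sum_jQ_f(\lambda^{(j)},0)=J-\langle\Phi W,U^*\rangle+\sum_i\operatorname{tr}(\Psi_iA_i\Phi^\top). \tag{A.6}$$

Now put $H=W^\top U$. Then
$$\operatorname{tr}H=J,\qquad H-H^\top=W^\top AW,\qquad\Omega H^\top=W^*H^\top-U^*+\Phi AW .$$
Using the last identity twice,
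$$\begin{aligned}\sum_jQ_f(0,\omega^{(j)})&=\langle\Omega H^\top,\Omega\rangle=\langle W^*,\Omega H\rangle-\langle U^*,\Omega\rangle+\langle\Phi AW,\Omega\rangle\\&=J-2J^*+\langle U^*,\Phi W\rangle+\langle\Phi AW,\Omega+W^*\rangle+\langle W^*,\Omega W^\top AW\rangle .\end{aligned}$$
Adding (A.6) proves the lemma. ∎

**Part (a): Global optimality.** Let $\theta$ be second-order critical.

*Step 1: every $X_i$ has its range inside that of $V$.* Suppose $V^\top z=0$ but $u=X_i^\top z\ne0$. Since $d>3n$, there is a unit vector $f$ orthogonal to the ranges of $V$, $W$ and $X_i$. Take $\lambda_i=z$, all other components of $\lambda$ zero, and $\omega=t\Theta u$. The second and fourth terms of (A.4) vanish, so (A.5) gives
$$L''=O(t^2)-2t(\Theta u)^\top S_fu .$$
This is negative for small $t>0$, a contradiction.

Now fix any unit $f$ orthogonal to the ranges of $V$ and $W$. By Step 1, $X_i^\top f=0$ for all $i$. By (A.5), $Q_f(\lambda,\omega)\ge0$ for all $\lambda,\omega$.

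*Step 2: $U$ has rank $n$.* Let $\mathcal K=\operatorname{ran}U^\top$ and
$$\mathcal K'=\sum_i\operatorname{ran}X_i^\top=\operatorname{span}\{\xi_o\}+\sum_aP_a\mathcal K .$$
By (A.1), $\mathcal K\subseteq\mathcal K'$. Suppose the inclusion is strict. The kernel of $U\Theta$ has codimension $\dim\mathcal K$, so it contains some nonzero $u\in\mathcal K'$. Write $u=\sum_iX_i^\top\lambda_i$. Then
$$Q_f(\lambda,t\Theta u)=Q_f(\lambda,0)-2t(\Theta u)^\top S_fu ,$$
which is negative for large $t$. This is impossible, so $\mathcal K=\mathcal K'$. Thus $\mathcal K$ contains every $\xi_o$ and is invariant under every $P_a$. It contains all labels, and so $\mathcal K=\mathbb R^n$.

*Step 3: comparison.* The gradient vanishes, so $\mathcal E=0$ in Lemma A.2. Since $Q_f\ge0$, we conclude that $J\ge J^*$ for every competing model.

**Part (b): Exact representation.** An orthogonal target is itself a competing model, with $R_a^*=P_a$, $x_o^*=\xi_o$, $W^*=I$ and $J^*=1$. Hence $L(\theta)=0$, and $x_w=Wy_w$ for all $w$. It follows that $R_aWy_w=WP_ay_w$ for all $w$. The labels span $\mathbb R^n$, so $R_aW=WP_a$.

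**Part (c): Global convergence.** Let $\theta_k$ be the iterates and $g_k$ their gradients. By compactness, for small $\eta$,
$$L(\theta_k)-L(\theta_{k+1})\ge\tfrac\eta2|g_k|^2 .$$
Let $\bar\theta$ be a limit point, and put $b_k=L(\theta_k)-L(\bar\theta)\ge0$. Since $L$ is analytic, the Łojasiewicz inequality gives $c>0$ and $\alpha\in(0,1)$ with $|g_k|\ge c\,b_k^{1-\alpha}$ near $\bar\theta$. By concavity, $b_k^\alpha-b_{k+1}^\alpha\ge\frac{c\alpha}2\eta|g_k|$ there. Summing bounds the remaining length of the trajectory by $2b_k^\alpha/(c\alpha)$, so $\theta_k\to\bar\theta$. This is the argument of [22].

For small $\eta$, the update map is $C^1$-close to the identity, so its differential is everywhere invertible. For a $C^1$ self-map of a manifold with this property, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [23, Theorem 2]. At a critical point the differential is $I-\eta\operatorname{Hess}L$. Hence $\bar\theta$ is second-order critical for almost every initialization, and part (a) applies. ∎

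## Appendix B. Proof of Theorem 2 (Polynomial Strict-Saddle Bound)

In Appendices B and C, the letters $K$ and $C$ denote constants that depend only on $\beta$ and may change from line to line. We write $O_*(b)$ for a quantity of absolute value at most $\kappa^Cb$. With $h=1/(1-\beta)$, orthogonality of the target gives
$$|U|\le1,\qquad|X_i|\le1,\qquad\|V\|\le h,\qquad\|\mathcal S\|\le h .$$
Let $\theta$ be $\varepsilon$-critical. By Theorem 1 and the bound $L\le2$, we may assume $0<\varepsilon\le1$.

**Step 1: $Q_f$ is almost nonnegative.** Let $z$ be a unit vector with $V^\top z=0$, and let $u=X_i^\top z$. Use the direction from Step 1 of Appendix A, with $\omega=u/2$. Then $|B|^2\le4$, and Lemma A.1 gives
$$-4\varepsilon\le L''\le\tfrac14|u|^2-\tfrac12|u|^2 .$$
So $|X_i^\top z|\le4\sqrt\varepsilon$.

Fix a unit $f$ orthogonal to the ranges of $V$ and $W$. The last term in (A.3) then has norm at most $4\sqrt\varepsilon|\lambda_i|$. Comparing (A.2) with (A.4) gives $L''=Q_f(\lambda,\omega)+O_*(\sqrt\varepsilon)(|\lambda|^2+|\omega|^2)$. Therefore
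$$Q_f(\lambda,\omega)\ge-\varepsilon_1(|\lambda|^2+|\omega|^2),\qquad\varepsilon_1=\kappa^{C}\sqrt\varepsilon . \tag{B.1}$$

**Step 2: a weighted bound across singular-value scales.** Put $\vartheta=\varepsilon_1/\mu_{\min}$. If $\vartheta>\frac12$, the theorem follows from $L\le2$. Otherwise choose $m\ge1$ with $2^{-m-1}<\vartheta\le2^{-m}$.

For $0\le j<m$, let $\Pi_j$ project onto the right singular vectors of $U$ with singular values in $(2^{-j-1},2^{-j}]$. Let $\Pi_m=I-\sum_{j<m}\Pi_j$. Define
$$\mathcal A\big((b_o),v,(v_a)\big)=\sum_o\sqrt{\mu_o}\,b_o\xi_o+v+\sum_a\sqrt{\mu_a}\,P_av_a ,$$
where $b_o\in\mathbb R$ and $v,v_a\in\mathbb R^n$. Then $\|\mathcal A\|\le\sqrt3$. Say that an input has *level $j$* if $v$ and all $v_a$ lie in $\operatorname{ran}\Pi_j$, and $b=0$ unless $j=0$. The levels form an orthogonal decomposition of the input space.

We claim that the image $u$ of a unit input of level $j$ satisfies
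$$|\Pi_lS_fu|\le K\min\{1,2^{(j-l)/2}\}\qquad(0\le j,l\le m). \tag{B.2}$$
For $l\le j$ this follows from $\|S_f\|\le h$. Suppose $l>j$, so that $j<m$. Then $v=U^\top z$ and $v_a=U^\top z_a$ with $|z|\le2^{j+1}|v|$ and $|z_a|\le2^{j+1}|v_a|$. By linearity we may treat the three parts of the input separately. In each case the following choice, with unlisted components zero, has $\sum_iX_i^\top\lambda_i=u$.

| Nonzero part | Choice of $\lambda$ | Bound on $\sum_i\langle V^\top\lambda_i,X_i^\top\lambda_i\rangle$ |
|---|---|---|
| $(b_o)$ | $\lambda_o=hb_ox_o/\sqrt{\mu_o}$ | $h^2$ |
| $v$ | $\lambda_i=z$ for all $i$ | $\langle V^\top z,v\rangle\le h2^{j+1}$ |
| $(v_a)$ | $\lambda_a=R_az_a/(\beta\sqrt{\mu_a})$ | $h2^{j+1}/\beta$ |

In each case the last term of (A.4) is at most $2h^2|u|\sum_a\mu_a|\lambda_a|\le K2^j$. Also $\varepsilon_1|\lambda|^2\le K\vartheta4^j\le K2^j$. For $\omega\in\operatorname{ran}\Pi_l$ we have $|U\omega|\le2^{-l}|\omega|$, and $\varepsilon_1\le2^{-l}$. So (B.1) gives
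$$2\omega^\top S_fu\le K2^j+2^{1-l}|\omega|^2 .$$
Taking $\omega$ parallel to $\Pi_lS_fu$, with norm $2^{(j+l)/2}$, proves (B.2).

Let $D=\sum_j2^{-j/4}\Pi_j$, and let $\widetilde D$ multiply inputs of level $j$ by $2^{-j/4}$. By (B.2), the $(l,j)$ block of $D^{-1}S_f\mathcal A\widetilde D$ has norm at most $K2^{-|l-j|/4}$. Summing over block diagonals shows that this operator has norm at most $K$, independently of $m$.

Put $Y=(1-\beta^2)S_f^\top$ and $E=I-Y$. Taking adjoints, we obtain a constant $K_0\ge2$ such that, for all $z\in\mathbb R^n$,
$$\sum_o\mu_o(\xi_o^\top Yz)^2+|DEz|^2+\sum_a\mu_a|DP_a^\top Yz|^2\le K_0^2|Dz|^2 . \tag{B.3}$$
Here we used $|DEz|\le|Dz|+|DYz|$.

**Step 3: $U$ is well conditioned.** By Lemma A.1, $\|E\|\le\beta$. Hence $\|Y\|\le2$ and $I=Y\sum_{k\ge0}E^k$. Let $z$ be a unit vector. Inserting this expansion $t+1$ times gives
$$\langle y_w,z\rangle=\sum_{k_0,\dots,k_t\ge0}\xi_o^\top YE^{k_0}P_{a_1}^\top YE^{k_1}\cdots P_{a_t}^\top YE^{k_t}z .$$
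Write $k=k_0+\dots+k_t$, and consider the root mean square of one summand over a random word of length $t$. Operator norms bound it by $2^{t+1}\beta^k$. Applying (B.3) repeatedly from the left, and using the independence of the tokens, bounds it by $K_0^{t+1+k}|Dz|$.

Choose $\alpha\in(0,1)$ with $K_0^\alpha\beta^{1-\alpha}\le\sqrt\beta$. The weighted geometric mean of the two bounds is at most $K_0^{t+1}\beta^{k/2}|Dz|^\alpha$. Summing over $k_0,\dots,k_t$ gives
$$r_t:=\mathbb E_{|w|=t}\langle y_w,z\rangle^2\le K_1^{2(t+1)}|Dz|^{2\alpha},\qquad K_1=\frac{K_0}{1-\sqrt\beta}.$$
Choose $\alpha'\in(0,1)$ with $K_1^{2\alpha'}\le\beta^{-1/2}$. Since $r_t\le1$, we have $r_t\le r_t^{\alpha'}$, and so
$$\gamma\le(1-\beta)\sum_t\beta^tr_t\le K|Dz|^{2\alpha\alpha'} .$$
The exponents $\alpha,\alpha'$ depend only on $\beta$. Taking $z\in\operatorname{ran}\Pi_j$, we conclude that $\Pi_j\ne0$ implies $2^{-j}\ge\kappa^{-C}$.

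If $\Pi_m\ne0$, then $2\vartheta\ge\kappa^{-C}$, and the theorem again follows from $L\le2$. Otherwise all $n$ singular values of $U$ are at least $\kappa^{-C}/2$.

**Step 4: comparison with the target.** Apply Lemma A.2 with the target as the competing model, so that $d^*=n$ and $J^*=1$. By Step 3, the matrices $\Phi,\Psi_i,\Lambda_i,\Omega$ have Frobenius norm $O_*(1)$. The gradient bound gives $|A|,|A_i|\le2\varepsilon$, so $\mathcal E=O_*(\varepsilon)$. Summing (B.1) over the $2n$ directions of the lemma yields
$$-2L+O_*(\varepsilon)\ge-\kappa^C\sqrt\varepsilon .$$
This proves the theorem. ∎

## Appendix C. Proof of Theorem 3 (Finite Samples, Polynomial Time, and Length Generalization)

Let $\mathcal Z$ be the set of exact parameters. It is compact, and it is nonempty by Theorem 1.

**Step 1: $F$ is nonnegative, vanishes on $\mathcal Z$, and is smooth.** The first two properties are clear for the chordal loss. For cross-entropy, $v\mapsto\mathrm{CE}(v,q)$ is convex. By the symmetry of the simplex, its gradient at $c_q$ is a negative multiple of $c_q$. So $c_q$ minimizes it over the unit ball, which contains $W^\top x_w$.

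At a skew-symmetric matrix, every derivative of the exponential map is bounded by the product of the operator norms of its arguments. The vector $W^\top x_w$ is built from $|w|+2$ orthogonal factors. As a function of $B$ at the parameter $e^B\theta$, its $j$-th derivative is therefore bounded by $(|w|+2)^j$.

For cross-entropy,
$$\ell_w^\tau-\ell_w=\varphi(W^\top x_w)-\varphi(y_w),\qquad\varphi(v)=\tau\log\Big(\frac1{n+1}\sum_qe^{\langle c_q,v\rangle/\tau}\Big).$$
We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$, because $\sum_qc_q=0$. The second and third derivatives of $\varphi$ are central moments of unit vectors, divided by $\tau$ and $\tau^2$ respectively. So $\varphi$ and its first three derivatives are $O(1/\tau)$ on the unit ball.

Since $\sum_t\beta^t(t+2)^3<\infty$, the functions $B\mapsto L(e^B\theta)$ and $B\mapsto F(e^B\theta)$ have derivatives of order at most three bounded by $K$.

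**Step 2: $F$ is close to $L$.** Let $\varepsilon_0=\kappa^{-C_0}$, with $C_0$ chosen in Step 5. We claim that, if the constant in the theorem is large enough, then with probability at least $1-\delta$,
$$\Big|\frac{d^j}{ds^j}(F-L)(e^{sB}\theta)\big|_{s=0}\Big|\le\varepsilon_0\qquad\text{for all }\theta,\ |B|\le1,\ j\le2. \tag{C.1}$$
Replacing cross-entropy by the chordal loss changes these quantities by at most $K/\tau$. Truncating $L$ at length $T$ changes them by at most $K\beta^{T/2}$.

What remains is a centered average of $N$ independent terms, each bounded by $K$ and $K$-Lipschitz in $(\theta,B)$. These pairs lie in a Euclidean ball of dimension at most $4\kappa d^2$ and radius at most $2\kappa d$. They admit an $(\varepsilon_0/K)$-net of size at most $(K\kappa d/\varepsilon_0)^{4\kappa d^2}$. Hoeffding's inequality and a union bound prove (C.1). We condition on this event.

**Step 3: error bounds near $\mathcal Z$.** Put $e_w=x_w-Wy_w$ and
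$$\Delta^2=\sum_o|x_o-W\xi_o|^2+\sum_a|R_aW-WP_a|^2 .$$
The recursion $e_{wa}=R_ae_w+(R_aW-WP_a)y_w$ gives
$$|e_w|\le(|w|+1)\Delta . \tag{C.2}$$
Since $p(wa)=\beta\mu_ap(w)$, it also gives
$$\gamma|R_aW-WP_a|^2\le\sum_wp(w)|e_{wa}-R_ae_w|^2\le\frac{4L}{\beta\mu_a}+4L .$$
Together with $|e_o|^2\le2hL/\mu_o$, this shows that $\Delta^2=O_*(L)$.

Next let $M,M'$ have orthonormal columns, with $|M-M'|\le\frac14$. The matrix
$$M'M^\top+(I-M'M'^\top)(I-MM^\top)$$
is within $2|M-M'|$ of $I$. It maps $M$ to $M'$, and its transpose maps $M'$ to $M$. Its orthogonal polar factor is therefore a rotation that maps $M$ to $M'$. This rotation is within $4|M-M'|$ of $I$, and hence at geodesic distance at most $7|M-M'|$ from $I$.

Apply this to the pairs $(R_aW,WP_a)$ and $(x_o,W\xi_o)$, keeping $W$ fixed. It gives $\operatorname{dist}(\theta,\mathcal Z)\le7\Delta$ whenever $\Delta\le\frac14$. Hence there is $\nu=\kappa^{-C}$ such that
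$$L(\theta)\le\nu\quad\Longrightarrow\quad L(\theta)\ge\nu\operatorname{dist}(\theta,\mathcal Z)^2 . \tag{C.3}$$

**Step 4: a PL inequality for $F$.** Let $\zeta\le\nu$ be a sufficiently small inverse power of $\kappa$, and assume $\varepsilon_0\le\nu/2$. Suppose $L(\theta)\le\zeta$, so that $r=\operatorname{dist}(\theta,\mathcal Z)\le\sqrt{\zeta/\nu}$. We claim that
$$|\operatorname{grad}F(\theta)|^2\ge\nu F(\theta),\qquad\Delta^2\le\kappa^{C_2}F(\theta), \tag{C.4}$$
where $C_2$ does not depend on $\zeta$ or $\varepsilon_0$. This is trivial if $r=0$.

Otherwise let $\sigma:[0,r]\to\mathrm{SO}(d)^{|\mathcal I|+1}$ be a shortest unit-speed geodesic from $\mathcal Z$ to $\theta$. Then $\operatorname{dist}(\sigma(s),\mathcal Z)=s$, so (C.3) gives $(L\circ\sigma)''(0)\ge2\nu$. Put $\psi=F\circ\sigma$. By Step 1, $\psi(0)=\psi'(0)=0$. By (C.1) and the bound on third derivatives,
$$\psi''\ge2\nu-\varepsilon_0-Kr\ge\nu\quad\text{on }[0,r].$$
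Hence $\psi'(r)\ge\nu r$ and $\nu r^2/2\le F(\theta)\le r\psi'(r)$. The first claim follows from $|\operatorname{grad}F|\ge\psi'(r)$. The second follows from $\Delta^2=O_*(L)$ and $L\le Kr^2$.

We also take $\zeta\le\kappa^{-C_2}$.

**Step 5: conclusion.** By (C.1), an $\varepsilon_0$-critical point of $F$ is $2\varepsilon_0$-critical for $L$. By Theorem 2, it satisfies $F\le\kappa^C\sqrt{2\varepsilon_0}+\varepsilon_0$. Choose $C_0$ so that this bound is at most $\zeta-\varepsilon_0$. Every $\varepsilon_0$-critical point of $F$ then lies in the sublevel set
$$\mathcal N=\{F\le\zeta-\varepsilon_0\}.$$
On $\mathcal N$ we have $L\le\zeta$, so (C.4) holds there.

*Part (a).* A second-order critical point of $F$ lies in $\mathcal N$ and has zero gradient. By (C.4) it has $F=0$ and $\Delta=0$, so it is exact. Since $F$ is analytic, the proof of Theorem 1(c) applies to $F$.

*Part (b).* We use the following result of Criscitiello and Boumal [24]. Suppose a function on a Riemannian manifold of dimension $m_0$ is bounded by $K$, and its pullbacks under the exponential map have $K$-Lipschitz gradients and Hessians. Then, for small $\varepsilon'$, perturbed Riemannian gradient descent with the parameters given there visits, with probability at least $1-\delta$, a point with gradient norm at most $\varepsilon'$ and Hessian at least $-\sqrt{K\varepsilon'}$. It does so within
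$$O_K\big(\varepsilon'^{-2}\log^4(m_0/(\varepsilon'\delta))\big)$$
gradient evaluations.

Step 1 verifies the hypotheses, and $m_0\le\kappa d^2$. With $\varepsilon'=\varepsilon_0^2/K$, some iterate is $\varepsilon_0$-critical, so the iterate of least loss lies in $\mathcal N$. Gradient descent with step $1/K$ decreases $F$ by at least $|\operatorname{grad}F|^2/(2K)$ per step and therefore stays in $\mathcal N$. By (C.4), after $s$ steps,
$$\Delta^2\le\kappa^{C_2}\zeta\,e^{-\nu s/(2K)}\le e^{-\nu s/(2K)} .$$
Now apply (C.2).

*Part (c).* In both codes, the vectors $Wc_q$ are unit vectors at mutual distance at least $\sqrt2$. The prediction is therefore correct whenever $|x_w-Wy_w|<1/\sqrt2$. ∎

## Appendix D. Proof of Theorem 4 (Terminal Plateaus and Undiscounted Spurious Minima)

**Part (a): Terminal-only supervision.** We have $L_t=1-\langle W,\mathcal M^tX\rangle$, where $X=\sum_o\mu_ox_o\xi_o^\top$ and $|X|\le1$.

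For $d\ge3$, the group $\mathrm{SO}(d)$ has a dense subgroup with two generators [25], and this subgroup acts irreducibly on $\mathbb C^d$. By Burnside's theorem, some $d^2$ products of the generators are linearly independent. Independence of these products is the nonvanishing of an analytic function on a connected manifold. So for almost every initialization $\theta_0$, the matrices $R_a$ act irreducibly on $\mathbb C^d$.

At such a point, suppose $\mathcal MY=zY$ with $|z|=1$ and $0\ne Y\in\mathbb C^{d\times n}$. Since $\mathcal M$ is an average of isometries, strict convexity forces $R_aYP_a^\top=zY$ for every $a$. The column space of $Y$ is then invariant under every $R_a$ and has dimension between $1$ and $n<d$. This contradicts irreducibility, so $\mathcal M$ has spectral radius less than one.

Consequently $\|\mathcal M^j\|\le\frac12$ for some $j$, throughout a ball of some radius $r>0$ around $\theta_0$. Neither $j$ nor $r$ depends on $t$. On this ball, $\|\mathcal M^k\|\le2^{1-k/j}$ for all $k$. By the product rule,
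$$|1-L_t|+|\operatorname{grad}L_t|=O(t\,2^{-t/j})$$
there. Leaving the ball therefore takes at least a constant multiple of $r\,2^{t/j}/t$ steps. Any positive $c<(\log2)/j$ gives the claim.

**Part (b): Uniform prefix weights.** Let $g(z)=\frac1{T+1}\sum_{t=0}^Tz^t$. With one opening token, initial state $x$ and transition $R$, the loss is $1-\langle W,g(-R)x\rangle$. It vanishes at $R=-I$, $W=x$.

The even function $\phi\mapsto|g(e^{i\phi})|$ vanishes at $2\pi/(T+1)$ and $4\pi/(T+1)$. Between these points it has a local maximum $b\in(0,1)$, attained at some $\phi_0$. Let $-R$ be block diagonal with $d/2$ rotations by $\phi_0$. Then $g(-R)$ is $b$ times an orthogonal matrix. Choosing $W=g(-R)x/b$ gives loss $1-b>0$.

For every rotation $R'$ near $R$, the eigenvalues of $-R'$ lie on the unit circle near $e^{\pm i\phi_0}$. Since $g(-R')$ is normal, $\|g(-R')\|\le b$. The loss is therefore at least $1-b$ throughout a neighborhood, so this point is a local minimum that is not global. ∎
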